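# Rényi Pufferfish Privacy: Tight Guarantees for Additive Noise via Unbalanced Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The General Wasserstein Mechanism of Pierquin et al. (2024) obtains Rényi Pufferfish privacy by calibrating additive noise to an ∞-Wasserstein distance. Its refinements average a cost over a coupling, and can still overestimate the necessary noise by an unbounded factor. We prove a stronger guarantee under the same assumptions, by solving a separate unbalanced transport problem at each level of the likelihood ratio. We then show that it is the best guarantee obtainable from pairwise comparisons of shifted noise. Its $(\varepsilon,\delta)$ form is exactly optimal for every noise density, prior and dimension. For Gaussian noise, its Rényi form is optimal up to an arbitrarily small change of the noise level and a factor in the budget that depends neither on the prior nor on the dimension. As applications, we calibrate Gaussian noise to the 1-Wasserstein distance and determine the exact worst-case cost of adaptive Lipschitz queries.

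## 1. Introduction

Differential privacy (Dwork & Roth, 2014) compares the outputs of a mechanism on two fixed datasets. With correlated records, or secrets that are not single records, one needs to compare two distributions over datasets. Pufferfish privacy (Kifer & Machanavajjhala, 2014) formalizes this requirement, and raises the question of what should replace the sensitivity of a query.

Song et al. (2017) gave an answer for Laplace noise: the ∞-Wasserstein distance between the laws of the query under two secrets. Pierquin et al. (2024) introduced Rényi Pufferfish privacy and extended this answer to all noise densities with their General Wasserstein Mechanism (GWM). Their distribution-aware variant (DAGWM) replaces the largest displacement by an average cost over a coupling. The α-Wasserstein mechanism of Ding et al. (2026) uses conditions of the same form. Other refinements concern pure privacy with Laplace noise (Ding, 2022; Yang et al., 2026a), or Gaussian and Gaussian mixture priors (Yang et al., 2026b).

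Coupling bounds are known to be loose in the analysis of subsampling. There, Balle et al. (2018), Wang et al. (2023) and Schuchardt et al. (2024) obtain sharper results from the structure of the mixtures involved. To our knowledge, the optimal form of the Wasserstein mechanism for arbitrary priors has not been identified. Our contributions are the following.

- We introduce the Unbalanced Wasserstein Mechanism (UWM). Its guarantee is always at least as strong as those of the GWM and the DAGWM (Theorem 3.5, Proposition 3.6).
- We prove that its $(\varepsilon,\delta)$ guarantee is the exact worst case over all mechanisms that hide each pair of inputs as well as the noise does. For Gaussian noise, additive mechanisms with scalar Lipschitz queries already give this worst case (Theorem 4.1, Corollary 4.2).
- For Gaussian noise, we prove a matching converse for the Rényi guarantee, with constants that are uniform over all priors, dimensions and orders $\alpha\ge2$ (Theorem 4.6).
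- For bounded or concentrated priors, we reduce the Gaussian variance from $\alpha W_\infty^2/(2\varepsilon)$ to $(1+o(1))\,\alpha W_1^2/(2\varepsilon)$ as $\varepsilon\to0$. The DAGWM cannot go below $\alpha W_2^2/(2\varepsilon)$. We also derive a tight adaptive composition result (Section 5).

The main technical difficulty is the Rényi converse. Each likelihood ratio level has its own worst-case test, and running all these tests would exhaust any budget. We show how to merge them into one mechanism that costs barely more than a single test.

Proofs are given in the appendix.

## 2. Rényi Pufferfish Privacy

Fix secrets $\mathcal S$, secret pairs $\mathcal Q\subseteq\mathcal S^2$, a set $\Theta$ of priors on the dataset $X$, and a query $f$ with values in $\mathbb R^d$. Let $\mathcal P$ be the set of pairs
$$(\mu,\nu)=\big(P(f(X)\mid s_i,\theta),\,P(f(X)\mid s_j,\theta)\big),\qquad (s_i,s_j)\in\mathcal Q,\ \theta\in\Theta,$$
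for which both secrets have positive probability. We consider mechanisms that apply a Markov kernel $K=(K_x)$ to $f(X)$. We write $\mu K$ for the output law and $\mu h=\int h\,d\mu$.

For finite measures $P,Q$, let $E(P,Q)=\sup_A\,[P(A)-Q(A)]$ and $E_\lambda(P,Q)=E(P,\lambda Q)$. For $\alpha>1$, let $H_\alpha(P,Q)=\int (dP/dQ)^\alpha dQ$, with value $+\infty$ if $P\not\ll Q$. The Rényi divergence is $D_\alpha=\frac1{\alpha-1}\log H_\alpha$.

**Definition 2.1** (Kifer & Machanavajjhala, 2014; Pierquin et al., 2024). The mechanism is $(\varepsilon,\delta)$-Pufferfish private (PP) if $E_{e^\varepsilon}(\mu K,\nu K)\le\delta$ for all $(\mu,\nu)\in\mathcal P$. It is $(\alpha,\varepsilon)$-Rényi Pufferfish private (RPP) if $D_\alpha(\mu K,\nu K)\le\varepsilon$ for all $(\mu,\nu)\in\mathcal P$.

Let $dm_\alpha(\lambda)=\alpha(\alpha-1)\lambda^{\alpha-2}d\lambda$. The identity $\int_0^\infty(r-\lambda)_+\,dm_\alpha(\lambda)=r^\alpha$ gives the classical representation (see Sason & Verdú, 2016)
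$$H_\alpha(P,Q)=\int_0^\infty E_\lambda(P,Q)\,dm_\alpha(\lambda).\tag{1}$$

Throughout, the noise distribution $\zeta$ has a Lebesgue density on $\mathbb R^d$, and $\zeta_x$ is the law of $x+N$ with $N\sim\zeta$. We write $\gamma_\sigma=\mathcal N(0,\sigma^2I_d)$, and $\varphi,\Phi$ for the standard normal density and distribution function. With Gaussian noise, all distances are Euclidean.

**Existing guarantees.** Let $R_\alpha(\zeta,z)=\sup_{\|x\|\le z}D_\alpha(\zeta_x,\zeta)$, and let $\Gamma(\mu,\nu)$ be the set of couplings. For a pair $(\mu,\nu)$, the budgets of the GWM and the DAGWM (Pierquin et al., 2024, Theorems 3.3 and 4.5) are respectively
$$R_\alpha\big(\zeta,W_\infty(\mu,\nu)\big)\qquad\text{and}\qquad D^{\rm cpl}_\alpha=\frac1{\alpha-1}\log\inf_{\pi\in\Gamma(\mu,\nu)}\int H_\alpha(\zeta_x,\zeta_y)\,d\pi(x,y).$$
The DAGWM has a parameter $q\ge1$. We use $q=1$, which is its best value by Jensen's inequality and the monotonicity of Rényi divergences.

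**Running examples.**

*Example 1 (binary attribute).* The query is a bit, with $\nu=\mathrm{Ber}(p)$ and $\mu=\mathrm{Ber}(p+\eta)$ for some $\eta>0$. Then $W_1=\eta$, $W_2=\sqrt\eta$ and $W_\infty=1$.

*Example 2 (bounded statistic).* The query takes values in a subset of $\mathbb R^d$ of diameter $\Delta$, and the priors are arbitrary.

## 3. An Unbalanced Wasserstein Mechanism

A coupling matches mass at $x$ with an equal mass at $y$. We allow the two masses to differ.

**Definition 3.1** (Semi-couplings; Chizat et al., 2018). A semi-coupling of $\mu$ and $\nu$ is a finite measure $\pi$ on $\mathbb R^d\times\mathbb R^d$ together with measurable functions $a,b\ge0$, such that $a\pi$ has first marginal $\mu$ and $b\pi$ has second marginal $\nu$.

**Definition 3.2** (Unbalanced profile). For $\lambda>0$ and $\alpha>1$, let
$$U_\lambda=\inf_{(\pi,a,b)}\int E\big(a(x,y)\,\zeta_x,\ \lambda\, b(x,y)\,\zeta_y\big)\,d\pi(x,y),$$
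$$\bar H_\alpha=\int_0^\infty U_\lambda\,dm_\alpha(\lambda),\qquad \bar D_\alpha=\frac{\log \bar H_\alpha}{\alpha-1}.$$
These quantities depend on $(\zeta,\mu,\nu)$. We display the arguments only when needed.

The infimum lies inside the integral over $\lambda$, so each level has its own semi-coupling. The noise enters only through comparisons of two shifts, and so the analysis applies to a wider class of mechanisms.

**Definition 3.3** (Dominated kernels). A kernel $K$ on $\mathbb R^d$ is $\zeta$-dominated if $E_t(K_x,K_y)\le E_t(\zeta_x,\zeta_y)$ for all $x,y$ and all $t\ge0$.

**Lemma 3.4** (Unbalanced transport bound). *If $K$ is $\zeta$-dominated, then $E_\lambda(\mu K,\nu K)\le U_\lambda$ and $D_\alpha(\mu K,\nu K)\le\bar D_\alpha$.*

Taking $K_x=\zeta_x$ gives our mechanism.

**Theorem 3.5** (Unbalanced Wasserstein Mechanism, UWM). *Let $N\sim\zeta$ be independent of $X$. For all $\alpha>1$ and $\varepsilon\ge0$, the mechanism $\mathcal M(X)=f(X)+N$ is*
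$$\Big(\alpha,\ \sup_{(\mu,\nu)\in\mathcal P}\bar D_\alpha\Big)\text{-RPP}\qquad\text{and}\qquad\Big(\varepsilon,\ \sup_{(\mu,\nu)\in\mathcal P}U_{e^\varepsilon}\Big)\text{-PP}.$$

For finitely supported laws, $U_\lambda$ is the value of a finite convex program (Appendix B.1). Any feasible point gives a valid upper bound, and earlier mechanisms correspond to particular feasible points.

**Proposition 3.6** (Utility of the UWM).

1. *We have $\bar D_\alpha\le D_\alpha^{\rm cpl}\le R_\alpha(\zeta,W_\infty(\mu,\nu))$.*
2. *If some coupling satisfies $\|x-y\|\le z$ with probability at least $1-\delta$, then $U_{e^\varepsilon}\le\delta$ for $\varepsilon\ge R_\infty(\zeta,z)$.*
3. *Let $\zeta$ be Laplace on $\mathbb R$ with scale $\rho$. If some coupling satisfies $\int e^{|x-y|/\rho}\,\pi(dx\mid y)\le e^\varepsilon$ for $\nu$-almost all $y$, then $U_{e^\varepsilon}=0$.*

Part 1, and part 2 with $\delta=0$, recover the GWM. Part 2 also removes the term $\log\frac1{1-\delta}$ from the PP guarantee of Pierquin et al. (2024, Theorem 4.3), as Chen & Ohrimenko (2023) had done for Laplace noise. Part 3 recovers the relaxed condition of Ding (2022) and Yang et al. (2026a). Section 5.1 shows that the gain in part 1 is unbounded.

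**Remark 3.7** (Related techniques). Reweighting a mixture according to $\lambda$ is the idea behind the advanced joint convexity of Balle et al. (2018). Baudoin & Eldredge (2021) use unbalanced transport to control divergences after a Markov kernel. Altschuler & Chewi (2023) study Rényi transport bounds and their relation to Harnack inequalities. What we add is the level-by-level optimization for arbitrary priors, and the converses below.

## 4. Optimality of the Mechanism

### 4.1 Exact Optimality for $(\varepsilon,\delta)$-PP

Call $h:\mathbb R^d\to[0,1]$ *admissible* if $h(x)-t\,h(y)\le E_t(\zeta_x,\zeta_y)$ for all $x,y$ and all $t\ge0$.

**Theorem 4.1** (Duality). *For all $\zeta,\mu,\nu$ and $\lambda>0$,*
$$U_\lambda=\sup_{h\text{ admissible}}(\mu h-\lambda\,\nu h)=\sup_{K\ \zeta\text{-dominated}}E_\lambda(\mu K,\nu K).$$

Thus no guarantee valid for all dominated kernels can have a smaller $\delta$ than Theorem 3.5, on any instance. The proof follows the usual duality scheme for unbalanced transport (Chizat et al., 2018; Liero et al., 2018). Related worst-case formulas for pure privacy appear in Chatzikokolakis et al. (2014) and Ghosh & Kleinberg (2017).

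For Gaussian noise, the supremum can be restricted to additive mechanisms.

**Corollary 4.2** (Gaussian noise). *Let $\zeta=\gamma_\sigma$. For a 1-Lipschitz $g:\mathbb R^d\to\mathbb R$, let $K^g_x=\mathcal N(g(x),\sigma^2)$. Then*
$$U_\lambda=\sup_g\int\Phi(g/\sigma)\,d(\mu-\lambda\nu)=\sup_g E_\lambda(\mu K^g,\nu K^g).$$

In many scalar instances, the bound is the true privacy loss of the original query.

**Corollary 4.3** (Monotone likelihood ratios). *Let $d=1$ and let $\zeta$ have a positive log-concave density. If $d\mu/d(\mu+\nu)$ has a monotone version, then $U_\lambda=E_\lambda(\mu*\zeta,\nu*\zeta)$ and $\bar D_\alpha=D_\alpha(\mu*\zeta,\nu*\zeta)$ for all $\lambda$ and $\alpha$.*

This covers Example 1, and any two members of a one-parameter natural exponential family.

### 4.2 Optimality for RPP

Let $H^*_\alpha(\zeta)$ and $D^*_\alpha(\zeta)$ be the suprema of $H_\alpha(\mu K,\nu K)$ and $D_\alpha(\mu K,\nu K)$ over $\zeta$-dominated kernels. Lemma 3.4 gives $D^*_\alpha\le\bar D_\alpha$. Theorem 4.1 does not give the reverse inequality, because its optimal test depends on $\lambda$. It does give a converse with a change of order.

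**Proposition 4.4.** *For every $\zeta$ and every $\alpha'>\alpha$,*
$$\bar D_\alpha\le D^*_{\alpha'}+\frac1{\alpha-1}\log\frac{\alpha'}{\alpha'-\alpha}.$$
*For Gaussian noise, $D^*_{\alpha'}$ may be replaced by $\sup_gD_{\alpha'}(\mu K^g,\nu K^g)$.*

This says little for small budgets. To obtain a multiplicative converse at the same order, we merge the tests of all levels.

**Lemma 4.5** (Merging Lipschitz tests). *Let $\tau\in(0,1)$ and $L>0$. Let $(g_s)_{0<s<L}$ be 1-Lipschitz functions on $\mathbb R^d$, such that $s\mapsto g_s$ is constant on each interval of a finite partition of $(0,L)$. Set $h_s=\Phi(g_s)$. There is a $\gamma_{1-\tau}$-dominated kernel with output $(S,Z)\in(0,L)\times[0,2L]$ such that, for every input $x$,*
$$\mathbb E_x[Z\,\omega(S)]=\int_0^L\omega(s)h_s(x)\,ds\tag{2}$$
*for all measurable $\omega\ge0$, and*
$$\mathbb E_x\big[Z\,\omega(S)\,(Z/S)^p\big]\le C_p\,\tau^{-2p}\int_0^L\omega(s)h_s(x)\,ds\tag{3}$$
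*for all nondecreasing $\omega\ge0$ and all $p\ge1$. The constant $C_p\ge1$ depends only on $p$.*

Neither the privacy cost nor the constant depends on the number of tests. This leads to our main converse.

**Theorem 4.6** (Rényi optimality). *Let $\alpha>1$, $p=\max\{1,\frac1{\alpha-1}\}$ and $\tau\in(0,1)$. There is a constant $B_p\ge1$, depending only on $p$, such that with $B=B_p\tau^{-2p}$, for all $d,\mu,\nu$ and $\sigma$,*
$$\bar H_\alpha(\gamma_\sigma)-1\le B\,\big(H^*_\alpha(\gamma_{(1-\tau)\sigma})-1\big).$$
*Consequently, with $\varepsilon^*=D^*_\alpha(\gamma_{(1-\tau)\sigma})$,*
$$D^*_\alpha(\gamma_\sigma)\le\bar D_\alpha(\gamma_\sigma)\le\min\Big\{B\varepsilon^*,\ \varepsilon^*+\frac{\log B}{\alpha-1}\Big\}.$$

For $\alpha\ge2$, $B$ is an absolute constant times $\tau^{-2}$.

**Remark 4.7** (Scope). Theorems 4.1 and 4.6 hold for each fixed pair $(\mu,\nu)$, but take a worst case over kernels. Outside Corollary 4.3, one particular query may leak less than the bound. An exact formula, such as that of Yang et al. (2026b) for Gaussian priors, is then preferable. The kernel of Lemma 4.5 is not additive.

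## 5. Applications

### 5.1 Calibrating Gaussian Noise to $W_1$

Say that $\mu$ is *$v$-concentrated* if it has a first moment and $\mu\, e^{t(g-\mu g)}\le e^{vt^2/2}$ for all $t\in\mathbb R$ and all 1-Lipschitz $g$. In Example 2, Hoeffding's lemma gives $v=\Delta^2/4$.

**Theorem 5.1.** *Let $\mu,\nu$ be $v$-concentrated, and write $W_1=W_1(\mu,\nu)$. Then*
$$\frac{\alpha W_1^2}{2(\sigma^2+\alpha v)}\le\bar D_\alpha(\gamma_\sigma)\le\frac{\alpha W_1^2+\frac{2\alpha-1}{\alpha-1}v}{2(\sigma^2-\alpha v)},$$
*where the upper bound requires $\sigma^2>\alpha v$. Moreover, $\sigma^2\bar D_\alpha(\gamma_\sigma)\to\alpha W_1^2/2$ as $\sigma\to\infty$.*

Suppose all laws in $\mathcal P$ are $v$-concentrated, and let $\Delta_1=\sup_{\mathcal P}W_1$. For $\alpha\ge2$, the variance
$$\sigma^2=\frac{\alpha\Delta_1^2+3v}{2\varepsilon}+\alpha v$$
then ensures $(\alpha,\varepsilon)$-RPP in every dimension.

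For comparison, Gaussian noise has $H_\alpha(\zeta_x,\zeta_y)=e^{\alpha(\alpha-1)\|x-y\|^2/(2\sigma^2)}$, so Jensen's inequality gives $D^{\rm cpl}_\alpha\ge\alpha W_2^2/(2\sigma^2)$. For a fixed concentrated pair $\mu\ne\nu$, the variances required as $\varepsilon\to0$ are therefore as follows.

| Mechanism | $2\varepsilon\sigma^2/\alpha$ | Example 1 |
|---|---|---|
| GWM | $W_\infty^2$ | $1$ |
| DAGWM | at least $W_2^2$ | at least $\eta$ |
| UWM | $(1+o(1))\,W_1^2$ | $(1+o(1))\,\eta^2$ |

Both gains are unbounded as $\eta\to0$. The Adult experiment of Pierquin et al. (2024) is an instance of Example 1 with $W_2\approx0.42$. There, the limiting variance is about 32 times smaller than that of the GWM, and 5.7 times smaller than that of the DAGWM.

**Remark 5.2** (One semi-coupling is not enough). By (1), using the same semi-coupling at all levels gives the budget $\frac1{\alpha-1}\log J$, where $J=\int H_\alpha(a\zeta_x,b\zeta_y)\,d\pi$. In Example 1 with $p=0$, we have $y=0$ wherever $b>0$. The inequalities of Hölder and Jensen give $J^{1/\alpha}\ge\int e^{(\alpha-1)x^2/(2\sigma^2)}d\mu\ge e^{(\alpha-1)\eta/(2\sigma^2)}$. This budget is thus still at least $\alpha W_2^2/(2\sigma^2)$.

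### 5.2 Adaptive Composition

Pufferfish guarantees do not compose in general, and Bai et al. (2026) show that linear composition requires inequalities of differential privacy type. Domination is an inequality of this type. Combined with Gaussian composition (Dong et al., 2022), our duality gives the exact cost of a sequence of queries.

**Corollary 5.3.** *Fix $L_t,\sigma_t>0$ for $t=1,\dots,n$. At step $t$, an analyst uses the previous answers to choose an $L_t$-Lipschitz map $g_t:\mathbb R^d\to\mathbb R^{d_t}$, and receives $g_t(f(X))$ plus fresh $\mathcal N(0,\sigma_t^2I)$ noise. Let $\sigma^{-2}=\sum_tL_t^2/\sigma_t^2$. The transcript satisfies both guarantees of Theorem 3.5 with $\zeta=\gamma_\sigma$. For each $\varepsilon$, no smaller $\delta$ holds for all analysts.*

## 6. Conclusion

We strengthened the General Wasserstein Mechanism by replacing its coupling with one unbalanced transport problem per likelihood ratio level. Among guarantees based on pairwise comparisons of the noise, the result is exactly optimal for $(\varepsilon,\delta)$-PP and nearly optimal for RPP with Gaussian noise. Two questions remain open: whether Theorem 4.6 holds without changing the noise level, and whether additive mechanisms suffice for it.

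## Impact Statement

Our results reduce the noise needed for a given Pufferfish guarantee. The guarantee covers only the secrets and priors that the curator specifies, and a tighter calibration leaves less margin for errors in that specification.

## References

- Altschuler, J. and Chewi, S. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.
- Bai, J., He, G., Gu, X., Kifer, D., and Maeng, K. Composition for Pufferfish privacy. arXiv:2602.02718, 2026.
- Balle, B., Barthe, G., and Gaboardi, M. Privacy amplification by subsampling: Tight analyses via couplings and divergences. *NeurIPS*, 2018.
- Baudoin, F. and Eldredge, N. Transportation inequalities for Markov kernels and their applications. *Electron. J. Probab.*, 2021.
- Chatzikokolakis, K., Gebler, D., Palamidessi, C., and Xu, L. Generalized bisimulation metrics. *CONCUR*, 2014.
- Chen, M. and Ohrimenko, O. Protecting global properties of datasets with distribution privacy mechanisms. *AISTATS*, 2023.
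- Chizat, L., Peyré, G., Schmitzer, B., and Vialard, F.-X. Unbalanced optimal transport: Dynamic and Kantorovich formulations. *J. Funct. Anal.*, 2018.
- Ding, N. Kantorovich mechanism for Pufferfish privacy. *AISTATS*, 2022.
- Ding, N., Yang, W., and Zhang, Z. α-Wasserstein mechanism for Rényi Pufferfish privacy. arXiv:2605.05723, 2026.
- Dong, J., Roth, A., and Su, W. Gaussian differential privacy. *J. R. Stat. Soc. B*, 2022.
- Dwork, C. and Roth, A. *The Algorithmic Foundations of Differential Privacy*. 2014.
- Ghosh, A. and Kleinberg, R. Inferential privacy guarantees for differentially private mechanisms. *ITCS*, 2017.
- Hesterberg, T. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 1995.
- Kifer, D. and Machanavajjhala, A. Pufferfish: A framework for mathematical privacy definitions. *ACM TODS*, 2014.
- Liero, M., Mielke, A., and Savaré, G. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.*, 2018.
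- Pierquin, C., Bellet, A., Tommasi, M., and Boussard, M. Rényi Pufferfish privacy: General additive noise mechanisms and privacy amplification by iteration via shift reduction lemmas. *ICML*, 2024. arXiv:2312.13985.
- Salman, H. et al. Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*, 2019.
- Sason, I. and Verdú, S. $f$-divergence inequalities. *IEEE Trans. Inf. Theory*, 2016.
- Schuchardt, J., Stoian, M., Kosmala, A., and Günnemann, S. Unified mechanism-specific amplification by subsampling and group privacy amplification. arXiv:2403.04867, 2024.
- Song, S., Wang, Y., and Chaudhuri, K. Pufferfish privacy mechanisms for correlated data. *SIGMOD*, 2017.
- Wang, C., Su, B., Ye, J., Shokri, R., and Su, W. Unified enhancement of privacy bounds for mixture mechanisms via $f$-differential privacy. *NeurIPS*, 2023.
- Yang, W. et al. Noise reduction for Pufferfish privacy: A practical noise calibration method. arXiv:2601.06385, 2026a.
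- Yang, W. et al. Rényi Pufferfish privacy with Gaussian-based priors: From single Gaussian to mixture model. arXiv:2604.23649, 2026b.

## A. Unbalanced Wasserstein Mechanism (Section 3)

Translation is continuous in $L^1$. Hence $E(a\zeta_x,b\zeta_y)$ is continuous in $(a,b,x,y)$, and the total variation distance $E_1(\zeta_x,\zeta_y)$ tends to $0$ uniformly as $\|x-y\|\to0$. The function $\lambda\mapsto U_\lambda$ is nonincreasing, and so measurable.

### A.1 Proof of Lemma 3.4 and Theorem 3.5

By homogeneity, domination gives $E(aK_x,bK_y)\le E(a\zeta_x,b\zeta_y)$ for all $a,b\ge0$. For any event $A$ and any semi-coupling,
$$\mu K(A)-\lambda\,\nu K(A)=\int\big(aK_x(A)-\lambda bK_y(A)\big)\,d\pi\le\int E(a\zeta_x,\lambda b\zeta_y)\,d\pi.$$
Take the supremum over $A$ and the infimum over semi-couplings. The Rényi bound follows from (1). Theorem 3.5 is the case $K_x=\zeta_x$. ∎

### A.2 Proof of Proposition 3.6

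1. A coupling $\pi$ with $a=b=1$ gives $U_\lambda\le\int E_\lambda(\zeta_x,\zeta_y)\,d\pi$ for every $\lambda$. By Tonelli's theorem and (1), $\bar H_\alpha\le\int H_\alpha(\zeta_x,\zeta_y)\,d\pi$. This proves the first inequality. A coupling that is optimal for $W_\infty$ gives the second.
2. With $a=b=1$, the integrand is at most $1$, and it vanishes when $\|x-y\|\le z$.
3. Take $a=1$ and $b(x,y)=e^{|x-y|/\rho}\big/\int e^{|x'-y|/\rho}\pi(dx'\mid y)$. This is a semi-coupling, and $e^\varepsilon b\,\zeta_y\ge e^{|x-y|/\rho}\zeta_y\ge\zeta_x$. The integrand therefore vanishes. ∎

## B. Exact Optimality (Section 4.1)

### B.1 Proof of Theorem 4.1

Let $V(\mu,\nu)$ be the supremum over admissible $h$. An admissible $h$ satisfies $|h(x)-h(y)|\le E_1(\zeta_x,\zeta_y)$, so it is continuous.

For probability measures and $t>0$, we have $E_t(P,Q)=1-t+tE_{1/t}(Q,P)$. It follows that $1-h$ is admissible whenever $h$ is. The constants $0$ and $1$ are admissible too, so the kernel $x\mapsto\mathrm{Ber}(h(x))$ is $\zeta$-dominated. With Lemma 3.4, this gives
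$$V\le\sup_KE_\lambda(\mu K,\nu K)\le U_\lambda.$$
It remains to prove that $U_\lambda\le V$.

*Finite supports.* Let $\mu,\nu$ have positive masses $\mu_i,\nu_j$ at finitely many points $x_i,y_j$. For nonnegative vectors $m,n$, let
$$\mathcal U(m,n)=\min\Big\{\sum_{i,j}E(a_{ij}\zeta_{x_i},b_{ij}\zeta_{y_j})\ :\ a_{ij},b_{ij}\ge0,\ \sum_ja_{ij}=m_i,\ \sum_ib_{ij}=n_j\Big\}.$$
Taking $\pi$ to be the counting measure shows that $U_\lambda\le\mathcal U(\mu,\lambda\nu)$.

The function $\mathcal U$ is finite, subadditive and positively homogeneous. It therefore has a subgradient $(u,-w)$ at the interior point $(\mu,\lambda\nu)$. By homogeneity,
$$\mathcal U(m,n)\ge u\cdot m-w\cdot n\quad\text{for all }m,n\ge0,$$
with equality at $(\mu,\lambda\nu)$. Taking $m,n$ to be multiples of basis vectors gives
$$a\,u_i-b\,w_j\le E(a\zeta_{x_i},b\zeta_{y_j})\qquad(a,b\ge0).$$
In particular $w_j\ge0$. Define
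$$h(x)=\inf_{j,\ t\ge0}\big[t\,w_j+E_t(\zeta_x,\zeta_{y_j})\big].$$
Then $h\ge0$ and $h(x_i)\ge u_i$. The choices $t=0$ and $t=1$ give $h\le1$ and $h(y_j)\le w_j$. The triangle inequality
$$E_{st}(\zeta_x,\zeta_{y_j})\le E_s(\zeta_x,\zeta_z)+sE_t(\zeta_z,\zeta_{y_j})$$
gives $h(x)\le E_s(\zeta_x,\zeta_z)+s\,h(z)$, so $h$ is admissible. Hence
$$V(\mu,\nu)\ge u\cdot\mu-\lambda\,w\cdot\nu=\mathcal U(\mu,\lambda\nu).$$

*General case.* Fix $\eta>0$. Quantizing a large ball finely, and sending its complement to one point, gives a Borel map $\psi$ with finite range such that $e(x)=E_1(\zeta_x,\zeta_{\psi(x)})$ satisfies $\mu e+\lambda\nu e\le\eta$. Let $\mu',\nu'$ be the images of $\mu,\nu$ under $\psi$, with atoms $x_i,y_j$. Every admissible $h$ satisfies $|h-h\circ\psi|\le e$, so $V(\mu',\nu')\le V(\mu,\nu)+\eta$.

Let $(a_{ij},b_{ij})$ attain $\mathcal U(\mu',\lambda\nu')$. Set
$$\pi=\sum_{i,j}\mu(\cdot\mid\psi=x_i)\otimes\nu(\cdot\mid\psi=y_j),$$
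with $a=a_{ij}$ and $\lambda b=b_{ij}$ on the cell $(i,j)$. This is a semi-coupling of $\mu$ and $\nu$, and
$$E(a\zeta_x,\lambda b\zeta_y)\le E(a\zeta_{\psi(x)},\lambda b\zeta_{\psi(y)})+a\,e(x)+\lambda b\,e(y).$$
Integrating gives $U_\lambda\le\mathcal U(\mu',\lambda\nu')+\eta\le V(\mu,\nu)+2\eta$. Let $\eta\to0$. ∎

### B.2 Proof of Corollaries 4.2 and 4.3

In both cases $\zeta$ has a positive density, so $E_t(\zeta_x,\zeta_y)\to0$ as $t\to\infty$. An admissible $h$ that vanishes at one point thus vanishes everywhere, and the same holds for $1-h$. Moreover, if a set $A$ attains $E_t(\zeta_x,\zeta_y)$ for some $t>0$, then every admissible $h$ satisfies
$$h(x)-\zeta_x(A)\le t\,\big(h(y)-\zeta_y(A)\big).\tag{4}$$

*Corollary 4.2.* Let $x\ne y$ and $h(y)=\Phi(z)$. There is a likelihood ratio half-space $A$ with $\zeta_y(A)=\Phi(z)$ and $\zeta_x(A)=\Phi(z+\|x-y\|/\sigma)$. If $h$ is admissible, (4) gives $h(x)\le\zeta_x(A)$. Conversely, this inequality implies $h(x)-t\,h(y)\le\zeta_x(A)-t\,\zeta_y(A)\le E_t(\zeta_x,\zeta_y)$ for all $t\ge0$.

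So the admissible functions are $0$, $1$, and the functions $\Phi(g/\sigma)$ with $g$ 1-Lipschitz. (This Lipschitz property is familiar from randomized smoothing; see Salman et al., 2019.) The constants $0$ and $1$ are limits of such functions, so Theorem 4.1 gives the first equality. The second holds because $K^g$ is dominated and $K^g_x((0,\infty))=\Phi(g(x)/\sigma)$.

*Corollary 4.3.* By reflection, assume the ratio is nondecreasing. There is $c\in[-\infty,\infty]$ such that $\mu-\lambda\nu$ is nonpositive on $(-\infty,c)$ and nonnegative on $(c,\infty)$. Let $h$ be admissible. If $c$ is infinite or $h$ is constant, then $\mu h-\lambda\nu h\le(1-\lambda)_+\le E_\lambda(\mu*\zeta,\nu*\zeta)$.

Otherwise, choose $A=[u,\infty)$ with $\zeta_c(A)=h(c)$. By log-concavity, whenever $x>y$, the set $A$ attains $E_t(\zeta_x,\zeta_y)$ for some $t>0$. By (4), $h(x)\le\zeta_x(A)$ for $x>c$, and $h(x)\ge\zeta_x(A)$ for $x<c$. Thus $\mu h-\lambda\nu h\le(\mu*\zeta)(A)-\lambda(\nu*\zeta)(A)$. Theorem 4.1 and (1) conclude the proof. ∎

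## C. Optimality for RPP (Section 4.2)

### C.1 Proof of Proposition 4.4

Let $\varepsilon=D^*_{\alpha'}$, which we may assume finite, and let $b=1-1/\alpha'$. For admissible $h$, the Bernoulli kernel gives $(\mu h)^{\alpha'}(\nu h)^{1-\alpha'}\le e^{(\alpha'-1)\varepsilon}$, that is, $\mu h\le(e^\varepsilon\nu h)^b$. With $z=\min\{1,e^\varepsilon\nu h\}$,
$$\mu h-\lambda\nu h\le z^b-\lambda e^{-\varepsilon}z\le\int_0^1\big(b\,u^{-1/\alpha'}-\lambda e^{-\varepsilon}\big)_+du.$$
By Theorem 4.1, the right side bounds $U_\lambda$. Integrating against $m_\alpha$ gives
$$\bar H_\alpha\le e^{(\alpha-1)\varepsilon}\int_0^1u^{-\alpha/\alpha'}du=e^{(\alpha-1)\varepsilon}\frac{\alpha'}{\alpha'-\alpha}.$$
For Gaussian noise, only the functions $h=\Phi(g/\sigma)$ are needed, and their Bernoulli kernels are post-processings of $K^g$. ∎

### C.2 Proof of Lemma 4.5

Say that a kernel has *cost $c$* if $K_x(A)\le\Phi\big(\Phi^{-1}(K_y(A))+c\|x-y\|\big)$ for all $x,y$ and $A$. By Appendix B.2, having cost $1/\sigma$ is equivalent to being $\gamma_\sigma$-dominated. We use two results of Dong et al. (2022), applied to each pair of inputs.

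- **(G1)** Adding $\mathcal N(0,\sigma^2I)$ to a $c$-Lipschitz map has cost $c/\sigma$.
- **(G2)** If step $i$ of a mechanism has cost $c_i$ for every fixed value of the previous outputs, then the transcript, and any post-processing of it, has cost $(\sum_ic_i^2)^{1/2}$.

We also use that the Mills ratio $\Phi(-r)/\varphi(r)$ is decreasing, with value $\sqrt{\pi/2}$ at $r=0$.

*Construction.* Let $\eta=\sqrt\tau/10$. Define the following functions of $x$:
$$r_s=\max\{-g_s,0\},\qquad M_s=\int_s^Le^{-\eta r_u}\frac{du}u,\qquad\ell_s=\eta r_s+2\log(1+M_s).$$
We have $M_L=0$, and $M_s\to\infty$ as $s\to0$. Therefore
$$k_x(s)=\frac{e^{-\ell_s(x)}}s=\frac{d}{ds}\,\frac1{1+M_s(x)}$$
is a probability density on $(0,L)$. It describes a randomized scan of the tests from the top down, in the spirit of the sparse vector technique (Dwork & Roth, 2014). To keep the weights bounded, we mix it with the uniform density, as in defensive importance sampling (Hesterberg, 1995).

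Let $N_1,N_2$ be independent standard normal variables. The kernel has four steps.

1. Toss a fair coin. Draw $S\sim k_x$ on heads, and $S$ uniform on $(0,L)$ on tails.
2. Compute $Y_1=\ell_S(x)-\mathbf 1_{\rm heads}+N_1$.
3. Compute $Y_2=g_S(x)+\sqrt{1-\tau}\,N_2$.
4. Output $S$ and $Z=\Phi(Y_2/\sqrt\tau)/\rho(S,Y_1)$, where
$$\rho(s,y)=\frac12\Big(\frac{e^{-y-1/2}}s+\frac1L\Big).$$

Since $\rho\ge1/(2L)$, we have $0\le Z\le2L$.

*Privacy.* Each $r_u$ is 1-Lipschitz, so $M_s(x)\le e^{\eta\|x-y\|}M_s(y)$, and $\ell_s$ is $3\eta$-Lipschitz. For a Borel set $A$, let $P(x)=\int_Ak_x$. Unless $P$ is identically $0$ or $1$, both $\log P$ and $\log(1-P)$ are $3\eta$-Lipschitz. Hence $\log\frac P{1-P}$ is $6\eta$-Lipschitz. Since
$$\frac d{dz}\log\frac{\Phi(z)}{\Phi(-z)}=\frac{\varphi(z)}{\Phi(z)\Phi(-z)}\ge\frac{\varphi(z)}{\Phi(-|z|)}\ge\sqrt{2/\pi},$$
the function $\Phi^{-1}(P)$ is $8\eta$-Lipschitz. Step 1, including the coin, thus has cost $8\eta$.

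By (G1), steps 2 and 3 have costs $3\eta$ and $(1-\tau)^{-1/2}$. Step 4 is post-processing. By (G2), the squared total cost is at most
$$0.73\,\tau+\frac1{1-\tau}\le\frac1{(1-\tau)^2}.$$

*Proof of (2).* Since $\varphi(z+1)=\varphi(z)e^{-z-1/2}$, the density of $(S,Y_1)$ is
$$\tfrac12k_x(s)\,\varphi(y-\ell_s+1)+\tfrac1{2L}\,\varphi(y-\ell_s)=\rho(s,y)\,\varphi(y-\ell_s).\tag{5}$$
Given $S=s$, the variable $\hat h=\Phi(Y_2/\sqrt\tau)$ is independent of $Y_1$ and has mean $\Phi(g_s)=h_s$. In $\mathbb E_x[Z\omega(S)]$ the factor $\rho$ cancels, which gives (2).

*Proof of (3).* We first show that
$$\mathbb E[\hat h^2\mid S=s]\le h_s\,e^{-\tau r_s^2/4}.\tag{6}$$
If $g_s\ge0$, this follows from $\hat h\le1$. Otherwise, the left side equals $\Pr(G_1\le-r_s,\ G_2\le-r_s)$, where $G_1,G_2$ are jointly normal, standard, and have correlation $1-\tau$. This is at most
$$\Pr(G_1+G_2\le-2r_s)=\Phi(-cr_s),\qquad c^2=\frac2{2-\tau}\ge1+\frac\tau2.$$
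The monotonicity of the Mills ratio gives $\Phi(-cr)\le\Phi(-r)e^{-(c^2-1)r^2/2}$, which proves (6).

Below, $\lesssim$ hides factors that depend only on $p$. We use (5), (6), $\hat h^{1+p}\le\hat h^2$ and $(s\rho(s,y))^{-1}\le2e^{y+1/2}$. Integrating over $y$ gives
$$\mathbb E_x\big[Z\omega(S)(Z/S)^p\big]\lesssim\int_0^L\omega(s)\,h_s\,e^{-\tau r_s^2/4}\,e^{p\ell_s}\,ds\lesssim\int_0^L\omega(s)\,h_s\,(1+M_s)^{2p}\,ds.\tag{7}$$
The last step uses $p\eta r-\tau r^2/4\le p^2\eta^2/\tau=p^2/100$.

It remains to control $M_s$. Let $I_s=\{t\in(0,\log(L/s)):r_{se^t}^2\le t\}$, with Lebesgue measure $|I_s|$. Substituting $u=se^t$ in the definition of $M_s$ gives
$$M_s\le\int_0^\infty e^{-\eta\sqrt t}\,dt+|I_s|=\frac{200}\tau+|I_s|.\tag{8}$$
Every Borel set $I\subset\mathbb R_+$ satisfies $|I|^{2p}\le2p\int_It^{2p-1}dt$. We apply this to $I_s$, substitute $s=ue^{-t}$ for fixed $t$, and use that $\omega$ is nondecreasing:
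$$\int_0^L\omega(s)\,|I_s|^{2p}\,ds\le2p\int_0^L\omega(u)\int_{r_u^2}^\infty t^{2p-1}e^{-t}\,dt\,du.$$
The inner integral is $\lesssim e^{-3r_u^2/4}\lesssim\Phi(-r_u)\le h_u$. Hence $\int\omega(s)|I_s|^{2p}ds\lesssim\int\omega(s)h_s\,ds$. Combining this with (7), (8) and $h_s\le1$ proves (3). ∎

### C.3 Proof of Theorem 4.6

By scaling, take $\sigma=1$. Write $H^*=H^*_\alpha(\gamma_{1-\tau})$ and $\kappa=1/(\alpha-1)$. Since $\int_0^1(1-\lambda)\,dm_\alpha=1$, we have $\bar H_\alpha-1=A_++A_-$, where
$$A_+=\int_1^\infty U_\lambda\,dm_\alpha,\qquad A_-=\int_0^1(U_\lambda-1+\lambda)\,dm_\alpha.\tag{9}$$
By Corollary 4.2, with $h$ ranging over the functions $\Phi(g)$ for 1-Lipschitz $g$,
$$U_\lambda=\sup_h(\mu h-\lambda\nu h),\qquad U_\lambda-1+\lambda=\sup_h(\lambda\nu h-\mu h).\tag{10}$$
The second formula follows from the first by replacing $g$ with $-g$. Define $\vartheta\le1/2$ by
$$1/\vartheta=(1+p)(C_1+C_p)\,\tau^{-2p}.$$
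We will show that $H^*-1\ge\vartheta A_+$ and $H^*-1\ge\vartheta A_-$.

For $w\ge-1$, let $G(w)=\kappa^{-1}\big[(1+w)^{1+\kappa}-1-(1+\kappa)w\big]$. This function is convex, with $G(0)=0$ and $G'(w)=\alpha[(1+w)^\kappa-1]$. Young's inequality gives $r^\alpha\ge\alpha r(1+w)-(\alpha-1)(1+w)^{1+\kappa}$. Integrating with $r=dP/dQ$, every bounded statistic $w\ge-1$ satisfies
$$H_\alpha(P,Q)-1\ge\alpha\,(Pw-Qw)-Q\,G(w).\tag{11}$$

*Levels above one.* Fix $L$ and a family $(h_s)$ as in Lemma 4.5, and use the kernel it provides. We claim that for every $x$,
$$\mathbb E_x\,G(\vartheta Z)\le\vartheta\int_0^LG'(s)\,h_s(x)\,ds.\tag{12}$$
By convexity, $G(z)\le zG'(z)$ for $z\ge0$. There are two cases.

If $\kappa\le1$, then $G'$ is concave, and $\omega(s)=sG''(s)=(1+\kappa)s(1+s)^{\kappa-1}$ is nondecreasing. Bounding $G'$ by its tangent at $S$ gives
$$G(\vartheta Z)\le\vartheta Z\,G'(S)-\vartheta Z\,\omega(S)+\vartheta^2Z\,\omega(S)\,\frac ZS.$$
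By (2), (3) and $\vartheta C_1\tau^{-2}\le1$, the sum of the last two terms has nonpositive mean. This proves (12).

If $\kappa>1$, then $p=\kappa$. On $(0,\infty)$, the ratio $G'(z)/z$ is nondecreasing and $G'(z)/z^\kappa$ is nonincreasing. Hence $G'(z)\le G'(s)[z/s+(z/s)^\kappa]$ for all $z,s>0$, and
$$G(\vartheta Z)\le\vartheta^2Z\,G'(S)\,\big[Z/S+(Z/S)^p\big].$$
Applying (3) with $\omega=G'$, for the exponents $1$ and $p$, proves (12).

Now apply (11) with $w=\vartheta Z$, $P=\mu K$ and $Q=\nu K$. With $\lambda(s)=(1+s)^\kappa$, we have $G'(s)=\alpha(\lambda(s)-1)$. So (2) and (12) give
$$H^*-1\ge\vartheta\alpha\int_0^L\big(\mu h_s-\lambda(s)\,\nu h_s\big)\,ds.$$
All the functions of $\lambda$ in (10) are 1-Lipschitz. Choosing a nearly optimal test on each interval of a fine partition therefore brings the integral arbitrarily close to $\int_0^LU_{\lambda(s)}\,ds$. Under this change of variables, $dm_\alpha=\alpha\,ds$. Letting $L\to\infty$ yields $H^*-1\ge\vartheta A_+$.

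*Levels below one.* Use Lemma 4.5 with $L=1$, so that $\vartheta Z\in[0,1]$. For $z\in[0,1]$, the bound $(1-z)^\kappa\le1-\kappa z+\kappa^2z^2/2$ gives $G(-z)\le(1+\kappa/2)z^2\le(1+p)z^2$. Applying (3) with exponent $1$ and $\omega(s)=s$, we obtain
$$\mathbb E_x\,G(-\vartheta Z)\le\vartheta\int_0^1s\,h_s(x)\,ds.$$
Let $\lambda(s)=(1-s)^\kappa$. Then $\alpha(1-\lambda(s))\ge\alpha\min\{1,\kappa\}\,s\ge s$. So (11) with $w=-\vartheta Z$ gives
$$H^*-1\ge\vartheta\alpha\int_0^1\big(\lambda(s)\,\nu h_s-\mu h_s\big)\,ds.$$
Optimizing the family as before, now with the second formula of (10), yields $H^*-1\ge\vartheta A_-$.

Adding the two bounds proves the first claim with $B=2/\vartheta$. The second follows from Lemma 3.4 and the inequality $1+B(H-1)\le\min\{H^B,BH\}$, valid for $B,H\ge1$. ∎

## D. Applications (Section 5)

### D.1 Proof of Theorem 5.1

Divide all distances by $\sigma$. The noise becomes standard, the Wasserstein distance becomes $w=W_1/\sigma$, and the concentration parameter becomes $u=v/\sigma^2$.

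*Envelopes.* Let $\xi$ be centered, with $\mathbb Ee^{t\xi}\le e^{ut^2/2}$ for all $t$. Then $\mathbb E\xi^2\le u$. Since $\varphi(y-\xi)=\varphi(y)e^{y\xi-\xi^2/2}$, and using Jensen's inequality for the lower bound,
$$q_-(y):=e^{-u/2}\varphi(y)\ \le\ \mathbb E\,\varphi(y-\xi)\ \le\ e^{uy^2/2}\varphi(y)=:q_+(y).$$
Set $p_\pm(y)=q_\pm(y-w)$.

Let $g$ be 1-Lipschitz and $m=\nu g$, so that $\mu g\le m+w$. Let $\xi$ be distributed as $g-\mu g$ under $\mu$, and $\xi'$ as $g-m$ under $\nu$. The densities $p(y)=\mathbb E\varphi(y-w-\xi)$ and $q(y)=\mathbb E\varphi(y-\xi')$ satisfy $p_-\le p\le p_+$ and $q_-\le q\le q_+$. Moreover,
$$\mu\,\Phi(g)\le\int_{-m}^\infty p,\qquad\nu\,\Phi(g)=\int_{-m}^\infty q.$$
Corollary 4.2 now gives the two bounds below, the second by passing to the complement $(-\infty,-m)$:
$$U_\lambda\le\int(p_+-\lambda q_-)_+,\qquad U_\lambda-1+\lambda\le\int(\lambda q_+-p_-)_+.\tag{13}$$

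*Upper bound.* Integrate the first inequality of (13) against $m_\alpha$. For $\alpha u<1$, a Gaussian integral gives
$$\bar H_\alpha\le\int p_+^\alpha\,q_-^{1-\alpha}=\frac1{\sqrt{1-\alpha u}}\exp\Big(\frac{(\alpha-1)(u+w^2)}2+\frac{(\alpha-1)^2w^2}{2(1-\alpha u)}\Big).$$
Using $-\log(1-\alpha u)\le\alpha u/(1-\alpha u)$, we obtain
$$\bar D_\alpha\le\frac{\alpha w^2+u+\frac\alpha{\alpha-1}u}{2(1-\alpha u)},$$
which is the stated bound.

*Lower bound.* Let $g$ be 1-Lipschitz with $\nu g=0$, and set $P=\mu K^g$ and $Q=\nu K^g$. Hölder's inequality gives, for every $t$,
$$D_\alpha(P,Q)\ge\frac\alpha{\alpha-1}\log\mathbb E_Pe^{(\alpha-1)tY}-\log\mathbb E_Qe^{\alpha tY}.$$
By Jensen's inequality for $\mu$ and concentration for $\nu$, the right side is at least $\alpha\big[t\,\mu g-t^2(1+\alpha u)/2\big]$. Optimize over $t$, and then over $g$ using Kantorovich–Rubinstein duality. With Lemma 3.4, this gives $\bar D_\alpha\ge\alpha w^2/(2(1+\alpha u))$.

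*Limit.* Let $F(r)=r^\alpha-1-\alpha(r-1)$. Taylor's formula gives $\int_1^\infty(r-\lambda)_+\,dm_\alpha=F(r\vee1)$ and $\int_0^1(\lambda-r)_+\,dm_\alpha=F(r\wedge1)$. By (9) and (13),
$$\bar H_\alpha-1\le\int q_-\,F\Big(\frac{p_+}{q_-}\vee1\Big)+\int q_+\,F\Big(\frac{p_-}{q_+}\wedge1\Big).$$
As $\sigma\to\infty$, the logarithms of both ratios equal $W_1y/\sigma+O((1+y^2)/\sigma^2)$, uniformly in $y$. Also $F(e^z)\le\alpha^2z^2e^{\alpha|z|}$. For large $\sigma$, both integrands multiplied by $\sigma^2$ are therefore bounded by a constant times $(1+y^2)^2e^{-y^2/4}$.

Since $F(e^z)\sim\alpha(\alpha-1)z^2/2$ as $z\to0$, dominated convergence gives
$$\limsup_{\sigma\to\infty}\sigma^2(\bar H_\alpha-1)\le\frac{\alpha(\alpha-1)}2W_1^2\int y^2\varphi(y)\,dy=\frac{\alpha(\alpha-1)}2W_1^2.$$
Together with $\log\bar H_\alpha\le\bar H_\alpha-1$ and the lower bound, this proves the limit. ∎

### D.2 Proof of Corollary 5.3

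By (G1) and (G2), the transcript is a $\gamma_\sigma$-dominated kernel applied to $f(X)$, so Lemma 3.4 gives both guarantees.

For the converse, let $g$ be scalar and 1-Lipschitz. Ask $g_t=L_tg$ at every step, and call the answers $Y_t$. Given $f(X)=x$, the statistic $\sigma^2\sum_tL_tY_t/\sigma_t^2$ has law $K^g_x$. By Corollary 4.2, any $\delta$ valid for all analysts is at least $U_{e^\varepsilon}$ for every pair in $\mathcal P$. ∎
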